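# Sharp Duality Gaps of Robustness Certificates for Graph Classification under Topological Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer graph convolution network (GCN) can be certified against undirected edge flips by letting each node perturb its own row of the adjacency matrix and dualizing the symmetry constraint. We determine how much this certificate can lose. Fix the width, the maximum degree and the local budgets, and let $m$ be the global budget. On forests, the worst-case gap in the summed margin is $\Theta(m^{2p/(2p+1)})$, where $p\ge1$ is the number of ReLU units that vote for the true class. For linear activation it is $\Theta(\log m)$. Each independent cycle adds a constant. Unless P = NP, no polynomial-time method improves the order of the ReLU bound. On graphs of bounded treewidth, we give a stronger certificate without the cycle term, and an exact polynomial-time certificate for linear activation.

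## 1 Introduction

Graph convolution networks [GCNs, 1] are widely used to classify graphs, and a few inserted or deleted edges can change their predictions. Jin, Shi, Peruri and Zhang [2] certified one-layer GCNs against such attacks under local and global budgets. For directed perturbations they compute the worst-case margin exactly. For undirected perturbations they bound it from below, by Lagrange duality or by a convex envelope. Their experiments show almost no gap for linear activation and a visible gap for ReLU, but they prove no bound on it.

We ask *which features of the network and of the graph determine this gap*. General results on separable problems do not help, because $n$ nodes are coupled by $\binom n2$ constraints. It is not even clear that the gap is of smaller order than the whole effect of an attack, which is $O(m)$ for $m$ flips when the margin is summed over nodes.

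Two integers determine the worst-case order. One is the cycle rank $\beta$ of the graph. The other is the number $p$ of ReLU units whose output weight favors the true class, with $p=0$ for linear activation. Units that favor the rival class affect only the constant.

| Worst-case gap | $p=0$ | $p\ge1$ |
|---|---|---|
| insertions and deletions | $\Theta(\min(\beta,m)+\log m)$ | $\Theta(\min(\beta,m)+m^{2p/(2p+1)})$ |
| insertions only | $\Theta(1)$ | $m^{1-1/(2p)-o(1)}$ |

Thus for $p\ge1$, the average-pooled margin of an $n$-node forest is certified to within $O(n^{-1/(2p+1)})$ at every global budget, and this rate is attained.

The upper bounds come from a polynomial-time attack that rounds the certificate (Section 3). The same analysis gives a stronger certificate on graphs of bounded treewidth, and an exact one when $p=0$ (Section 4). The lower bounds hold for the convex envelope as well. On forests with $p\ge1$, they extend to every polynomial-time method unless P = NP (Section 5).

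**Related Work** Structural certificates were developed for PageRank [3] and for GCN node classification [4], and those of [2] were extended to nonuniform edit costs in [5]. Later verifiers handle deeper networks through mixed-integer programming [6], reachability analysis [7], or search with partial solvers [8]. The exact ones take exponential time in the worst case, and [8] shows NP-hardness for a fixed network. We know of no earlier nontrivial bound on the gap of the certificates in [2].

Shapley–Folkman bounds grow with the number of coupling constraints [9, 10], while the dimension-free bound of [11] needs a smooth convex coupling. Closer in spirit are results showing that matching markets convexify when agents have many substitutes [12, 13]. Those concern replicated types or a continuum of agents, with no existing graph whose edges can be removed. We borrow iterated passage to basic solutions from discrepancy theory [14], and dyadic matching from empirical optimal transport [15]. The split into few and many inserted edges in Section 4 follows the idea of [16] for degree sequence completion.

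## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes with maximum degree at most $D$. Write $N[i]$ for the closed neighborhood of $i$. As in [2], the GCN has one hidden layer of width $d'$ and row normalization. Its activation $\sigma$ is linear or ReLU, and we use average pooling.

Let $h_i\in\mathbb R^{d'}$ be row $i$ of $XW$, the product of the feature and weight matrices. Let $u\in\mathbb R^{d'}$ be the output weights of the true class minus those of a rival class. By homogeneity we assume $\|h_i\|_\infty\le1$ and $\|u\|_1\le1$. For ReLU, let $p$ be the number of positive entries of $u$, and let $x_i\in[-1,1]^p$ be the corresponding entries of $h_i$. For linear activation, set $p=0$.

### 2.1 Threat model, margin, and certificates

Any non-edge may be inserted, and any edge of a given set $R\subseteq E$ may be deleted. The model of [2] is $R=E$, and $R=\emptyset$ allows insertions only. Let $\beta$ be the number of edges of $R$ outside a spanning forest of $(V,R)$.

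We identify a perturbed adjacency matrix $A$ with $S=(S_i)_{i\in V}$, where $S_i\subseteq V\setminus\{i\}$ lists the entries flipped in row $i$. The set $\mathcal A^{1+2}$ of *directed attacks* is defined by local budgets $|S_i|\le\delta_i\le\delta$ and the global budget $\sum_i|S_i|\le2m$, where $m\ge2$. The set $\mathcal A^{1+2+3}$ consists of its symmetric members. The margin is $F/n$, where
$$F(S)=\sum_i f_i(S_i),\qquad f_i(S_i)=u^\top\sigma\Big(\frac1{a_i}\sum_{j\in N[i]\triangle S_i}h_j\Big),\qquad a_i=|N[i]\triangle S_i|. \tag{1}$$

Let $\mathrm{OPT}=\min_{\mathcal A^{1+2+3}}F$. The Lagrange certificate of [2] is
$$\mathrm{DUAL}=\max_\Lambda\min_{A\in\mathcal A^{1+2}}\big\{F(A)+\operatorname{tr}((\Lambda^\top-\Lambda)A)\big\}=\min\{\mathbb EF(A):\mathbb EA\text{ symmetric}\}. \tag{2}$$
The last minimum is over random directed attacks, and the equality is linear programming duality. The strongest envelope certificate of [2] minimizes the convex envelope of $F|_{\mathcal A^{1+2}}$ over $\operatorname{co}\mathcal A^{1+2+3}$. It equals
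$$\mathrm{ENV}=\min\{\mathbb EF(A):\mathbb EA\in\operatorname{co}\mathcal A^{1+2+3}\}. \tag{3}$$
Since $|f_i|\le1$, we have $\mathrm{DUAL}\le\mathrm{ENV}\le\mathrm{OPT}\le\mathrm{DUAL}+4m$. The faster variants in [2] that also linearize ReLU are at most ENV. Our lower bounds apply to them, but our upper bounds need not.

We also define $\mathrm{DUAL}_R$ by restricting (2) to directed attacks that are symmetric on $R$, so that only insertions are dualized. Then $\mathrm{DUAL}\le\mathrm{DUAL}_R\le\mathrm{OPT}$.

Throughout, $D$, $\delta$, $d'$ and any treewidth bound are fixed. Implied constants and degrees of polynomials may depend on them. Inputs to algorithms are rational.

## 3 Bounding the Gap by Multiscale Rounding

We turn an optimal random attack in (2) into one symmetric attack. A node that wants a new neighbor will accept any node with similar features, so insertions only need to balance in aggregate. Deletions have no substitutes, and must be kept consistent along the graph.

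### 3.1 Rewiring the insertions

Define the *slope* $\ell_i=\ell_i(S_i)\in\mathbb R^{d'}$ as follows. For linear activation, $\ell_i=u/a_i$. For ReLU, its $k$-th entry is $u_k/a_i$ if $u_k<0$ and unit $k$ has positive input in (1), and is zero otherwise. Slopes lie in a set $\mathcal L$ of size at most $(D+\delta+1)2^{d'}$.

A *stub* is a pair $(i,j)$ with $j\in S_i\setminus N[i]$, and $i$ is its *owner*. A *state* of node $i$ consists of a set $S_i$ within its local budget, together with a *guess* $\gamma_{ij}\in\mathcal L$ of the partner's slope for each stub. A *configuration* assigns a state to each node. Put
$$g_i=f_i(S_i)+\sum_{j\in S_i\setminus N[i]}\big(\gamma_{ij}^\top h_i-\ell_i^\top h_j\big). \tag{4}$$
This charges the linear effect of a new neighbor to that neighbor. As a result, a substitute needs to be close only in the $p$ coordinates of $x$.

A *pairing* is a set of disjoint pairs of stubs $\{(i,j),(i',j')\}$ with $\gamma_{ij}=\ell_{i'}$ and $\gamma_{i'j'}=\ell_i$, such that the owner pairs $\{i,i'\}$ are distinct non-edges of $G$ with $i\ne i'$. The *length* of a pair is $\|x_{i'}-x_j\|_\infty+\|x_i-x_{j'}\|_\infty$. A pairing induces a symmetric perturbation $S'$, which inserts the owner pairs and deletes the edges that both ends delete. Clearly $|S'_i|\le|S_i|$.

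**Lemma 1.** *(Proof in Appendix A.1) Suppose $k$ stubs are unpaired and $k'$ edges are deleted by only one end. With $C_0=2+4\delta$,*
$$F(S')\le\sum_i g_i+(\text{total length of the pairs})+C_0(k+k').$$

### 3.2 Splitting the deletions

Let $H\subseteq R$ have bounded treewidth. A graph of bounded degree and treewidth has a partition into *bags* of bounded size whose quotient graph is a forest [17], and one can be found in polynomial time [18]. Let $\mathcal T$ be such a forest for $(V,H)$. It has bounded degree. If $H$ is itself a forest, we take single nodes as bags.

A bag is *active* if it contains a node with $S_i\neq\emptyset$. The *mass* of a configuration is its number of active bags. An edge of $\mathcal T$ is a *conflict* if some edge of $H$ between its two bags is deleted by only one end.

**Lemma 2.** *(Proof in Appendix A.2) Consider a random configuration of expected mass $M$ on a set of bags, and let $B\ge1$. The set can be partitioned into subtrees of $\mathcal T$, called blocks, each with its own law on configurations, so that:*

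1. *the marginal law of every bag is unchanged;*
2. *every configuration in the support of a block has mass $O(B)$;*
3. *the number of edges between blocks plus the expected number of conflicts inside blocks exceeds the original expected number of conflicts by at most $4M/B$.*

*The blocks and their laws are computable in polynomial time from the bag marginals.*

### 3.3 The rounding algorithm

The input is a random $S$ that obeys the local budgets, is always symmetric on $H$, and satisfies
$$\Pr[j\in S_i]=\Pr[i\in S_j],\qquad \mathbb E\sum_i|S_i|\le2m. \tag{5}$$
Let $\nu_{ij}$ be the law of $\ell_i$ given $j\in S_i$. For each stub $(i,j)$, draw $\gamma_{ij}$ independently from $\nu_{ji}$.

The *signature* of a stub is $(\ell_i,x_i;\gamma_{ij},x_j)$. A *cell of level $t$* is a set $Q=(\ell,I;\gamma,I')$ of signatures, where $\ell,\gamma\in\mathcal L$ and $I,I'$ belong to the dyadic partition of $[-1,1]^p$ into cubes of side $2^{1-t}$. Its *reverse* is $\bar Q=(\gamma,I';\ell,I)$. There are $K_t=|\mathcal L|^24^{pt}$ cells of level $t$. Let $n_Q$ count the stubs with signature in $Q$.

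We maintain a partition of the bags into blocks with laws. A block is *open* if its law is not a point mass. Let $C_1$ be $C_0$ times an upper bound on the number of $H$-edges between two bags, and define
$$\Psi=\sum_i\mathbb Eg_i+C_1\big(\#\text{edges of }\mathcal T\text{ between blocks}+\mathbb E\,\#\text{conflicts inside blocks}\big).$$

---
**Algorithm 1:** Multiscale rounding with depth $T$

1. Start with one block containing all bags.
2. **For** $t=T,\dots,0$:
   - Split every open block by Lemma 2 with $B=2^t$.
   - Reweight the laws of the open blocks within their supports. Use a basic optimal solution of the linear program that minimizes $\Psi$ while preserving $\mathbb E\sum_i|S_i|$ and $\mathbb En_Q$ for all level-$t$ cells.
3. In each block still open, choose the configuration in its support that contributes least to $\Psi$.
4. **For** $t=T,\dots,0$: extend the pairing maximally, using pairs of stubs from mutually reverse level-$t$ cells.
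5. Form $S'$, and undo edge flips until the global budget holds.
---

Write $\rho_0(m)=\log m$, and $\rho_p(m)=m^{2p/(2p+1)}$ for $p\ge1$.

**Theorem 1.** *(Proof in Appendix A.3)*

*(a) $\mathrm{OPT}-\mathrm{DUAL}=O(\min(\beta,m)+\rho_p(m))$.*

*(b) If $(V,R)$ has bounded treewidth, then $\mathrm{DUAL}_R$ is computable in polynomial time and $\mathrm{OPT}-\mathrm{DUAL}_R=O(\rho_p(m))$.*

*(c) If $R=\emptyset$, then $\mathrm{OPT}-\mathrm{DUAL}$ is $O(1)$ for $p=0$ and $O(m^{1-1/(2p)})$ for $p\ge1$.*

*In each case, a symmetric attack whose value is within the stated distance of the certificate can be found in polynomial time.*

## 4 Certifying Robustness Exactly for Linear Activation

When $p=0$, every pair has length zero and there are only $O(1)$ cells. Lemma 1 then loses nothing if the deletions agree and all stubs are paired. For a cell with many stubs, a complete pairing exists as soon as the counts balance. For a cell with few stubs, the inserted edges can be enumerated. What remains is a dynamic program.

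**Theorem 2.** *(Proof in Appendix A.4) If $p=0$ and $(V,R)$ has bounded treewidth, then $\mathrm{OPT}$ is computable in polynomial time.*

In particular, linear GCNs can be certified exactly against undirected insertions on all graphs of bounded degree.

## 5 Matching the Bounds by Worst-Case Instances

The instances below have width $p+1$, degree at most 9, and local budgets at most 8. As in the experiments of [2], local budgets vary between nodes and may be zero.

To see where the exponent comes from, note that deletions can force a path of length $B$ to make one collective binary choice. Either choice leaves $B$ nodes seeking partners with a prescribed signature. A grid of mesh $1/B$ holds $B^{2p}$ signatures, and we give each its own path. The relaxation mixes the two choices at no cost. A true attack must either break the path or accept $B$ substitutes at distance at least $1/B$. It therefore loses $\Omega(B^{2p})$ with a budget of $O(B^{2p+1})$.

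**Theorem 3.** *(Proof in Appendices A.5–A.7) Fix $p\ge0$. For all large $m$ there are instances with $O(m)$ nodes on which $\mathrm{OPT}-\mathrm{ENV}$ is:*

*(a) $\Omega(\rho_p(m))$, where $G$ is a forest and $R=E$;*

*(b) $\Omega(\min(\beta_0,m))$, where $R=E$, the treewidth is at most 2, and $\beta\le\beta_0$ for any prescribed $\beta_0$;*

*(c) $\Omega(1)$ for $p=0$, and at least $m^{1-1/(2p)}e^{-O(\sqrt{\log m})}$ for $p\ge1$, where $R=\emptyset$.*

Part (b) separates the new certificate from both old ones. On those graphs the gap of ENV can be $\Omega(m)$, while that of $\mathrm{DUAL}_R$ is $O(\rho_p(m))$.

If several paths share a signature, they can supply each other with partners. This encodes a constraint satisfaction problem in a forest.

**Theorem 4.** *(Proof in Appendix A.6) For every $p\ge1$ there is $c>0$ such that it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge c\,m^{2p/(2p+1)}$, even when $G$ is a forest and $R=E$.*

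**Conclusion** On forests with $p\ge1$, the Lagrange certificate has the best worst-case error attainable in polynomial time, up to a constant factor, unless P = NP. For $p=0$ its error is logarithmic and can be removed. These results are asymptotic: our constants grow exponentially with the width, and we do not claim that the algorithms are practical. The exact subpolynomial factor in Theorem 3(c) remains open.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Suppose $|S_i'|=|S_i|$. Then $i$ keeps its deletions, each intended partner $j$ is replaced by some $i'$, and $a_i$ is unchanged. Regard $f_i$ as a function of the sum of the neighbors' features. The ReLU units with $u_k<0$ contribute a concave function with supergradient $\ell_i$. The same holds for all of $f_i$ under linear activation. The ReLU units with $u_k>0$ contribute a function of the $x$-coordinates that is 1-Lipschitz in $\|\cdot\|_\infty$. Summing over the stubs of $i$ and using $\gamma_{ij}=\ell_{i'}$,
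$$f_i(S_i')\le f_i(S_i)+\sum\big[\ell_i^\top(h_{i'}-h_j)+\|x_{i'}-x_j\|_\infty\big]
=g_i+\sum\big[\ell_i^\top h_{i'}-\ell_{i'}^\top h_i+\|x_{i'}-x_j\|_\infty\big].$$

At most $k+k'$ nodes have $|S_i'|<|S_i|$. For such a node, the last expression, summed over its paired stubs, is at least $-1-4\delta$. Since $f_i(S_i')\le1$, the bound holds after adding $C_0$. Now sum over $i$. The terms $\ell_i^\top h_{i'}-\ell_{i'}^\top h_i$ cancel between the two owners of each pair. ∎

### A.2 Proof of Lemma 2

Let $\Delta$ bound the degree of $\mathcal T$, and put $B'=(\Delta+1)B$. Weight each bag by its probability of being active, and root each component of the given set. While a component has weight at least $B$, detach the subtree of a lowest bag whose subtree has weight at least $B$. This subtree has weight at most $1+\Delta B\le B'$. The detached subtrees and the remainders are the blocks. At most $M/B$ edges are cut.

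On each block, among all laws with the given bag marginals, choose one that minimizes
$$\mathbb E\Big[\#\text{conflicts}+\frac3{B'}(\text{mass}-2B')_+\Big]. \tag{6}$$
The restriction of the original law is feasible. So the expected number of conflicts rises by at most $3M/B'$ in total, which proves properties 1 and 3.

Suppose the support contains $\omega$ with mass above $(2\Delta+3)B'$. Take a lowest bag whose subtree has $\omega$-mass at least $2B'$. That mass is at most $1+2\Delta B'$. Hence a single edge divides the block into two parts of $\omega$-mass $m_1,m_2\ge2B'$. The expected mass is at most $B'$, so the support also contains some $\omega'$ of mass at most $B'$.

Exchange $\omega$ and $\omega'$ on one of the parts. Their total number of conflicts rises by at most 2. Their total value of $(\text{mass}-2B')_+$ falls from $m_1+m_2-2B'$ to at most $m_1+m_2-3B'$. Moving equal small probabilities from $\omega,\omega'$ to the exchanged configurations therefore preserves the marginals and lowers (6). This contradiction proves property 2.

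A bag has $n^{O(1)}$ states, so minimizing (6) is a linear program with polynomially many equality constraints. Its dual is separated by dynamic programming over the block with a counter for the mass. The ellipsoid method [19] gives a basic optimal solution, of polynomial support, in polynomial time. ∎

### A.3 Proof of Theorem 1

**Initial balance.** For a non-edge $ij$, let $z_{ij}=z_{ji}$ be the probability in (5). The stub $(i,j)$ is present with $(\ell_i,\gamma_{ij})=(\ell,\gamma)$ with probability $z_{ij}\nu_{ij}(\ell)\nu_{ji}(\gamma)$. The stub $(j,i)$ is present with $(\ell_j,\gamma_{ji})=(\gamma,\ell)$ with the same probability. Hence $\mathbb En_Q=\mathbb En_{\bar Q}$, and the corrections in (4) cancel in expectation. There are no conflicts, so initially $\Psi=\mathbb EF(S)$.

**Steps 2 and 3.** Put $M_t=2^tK_t$ in general, and $M_t=K_t$ if $R=\emptyset$. The linear program of stage $t$ has one equation per block and $K_t+1$ further equations. In a basic solution, the blocks that remain open therefore have at most $2(K_t+1)$ configurations in their supports altogether.

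Call a bag *live* if it lies in an open block and is active with positive probability. By Lemma 2, there are $O(M_t)$ live bags after stage $t$. When $R=\emptyset$, this uses the fact that blocks are single nodes.

Supports of bag marginals never grow. So a bag that is not live keeps its state to the end, and the deletions of $H$-edges inside a bag always agree. Stages $T,\dots,t$ all preserve the level-$t$ expectations, because the cells are nested. The final configuration thus satisfies
$$\sum_{Q\text{ of level }t}|n_Q-n_{\bar Q}|=O(M_t)\quad(0\le t\le T),\qquad\sum_i|S_i|\le2m+O(1). \tag{7}$$

Only splitting can increase $\Psi$. It adds $O(m2^{-T})$ at stage $T$, and $O(M_{t+1}2^{-t})$ at stage $t<T$.

**Steps 4 and 5.** Say that two stubs *block* each other if their owners are equal, adjacent in $G$, or already joined by a pair. A stub blocks at most $b=\delta(1+D+\delta)$ stubs, including itself.

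After level $t$, every unpaired stub in $Q$ blocks every unpaired stub in $\bar Q$. If both cells contain unpaired stubs, each therefore contains at most $b$ of them. Moreover, every pair formed so far joins mutually reverse level-$t$ cells. So $Q\cup\bar Q$ has at most $|n_Q-n_{\bar Q}|+2b$ unpaired stubs, and by (7) there are $O(M_t)$ in all.

A pair formed at level $t$ has length at most $2^{2-t}$. There are $O(m)$ pairs at level $T$, and $O(M_{t+1})$ at level $t<T$. In the end $O(1)$ stubs are unpaired. Step 5 undoes $O(1)$ flips, each changing $F$ by at most 4. One-sided deletions in $H$ are paid for by $\Psi$. By Lemma 1, the output has value at most
$$\mathbb EF(S)+O\Big(|R\setminus H|+m2^{-T}+\sum_{t=0}^T2^{-t}M_t\Big). \tag{8}$$

In general, take $T=\lceil\log_2m/(2p+1)\rceil$. The last two terms are then $O(\rho_p(m))$. If $R=\emptyset$, take $T=\lceil\log_2m/\max(1,2p)\rceil$. They are then $O(1)$ for $p=0$ and $O(m^{1-1/(2p)})$ otherwise.

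**Choice of input.** For (c), use an optimal random attack in (2) with $H=\emptyset$. For (b), use one for $\mathrm{DUAL}_R$ with $H=R$.

For (a), let $H$ be a rooted spanning forest of $(V,R)$, and take the laws of the sets $S_i$ in an optimal solution of (2). Sample each root from its law. Sample each child from its law conditioned on agreeing with its parent about their common edge. By (5), this preserves the law of every $S_i$, and hence $\mathbb EF$. The result is symmetric on $H$, and $|R\setminus H|=\beta$. If $\beta>m$, return the empty attack instead.

**Running time.** The minimum in (2), and its analogue for $\mathrm{DUAL}_R$, are linear programs with $O(n^2)$ equality constraints. Their duals are separated by dynamic programming over the nodes, or over $\mathcal T$, with a counter for flips. So [19] applies again. Algorithm 1 needs only the bag marginals of its input. Its linear programs have integer constraint matrices with polynomially bounded entries, so each stage adds polynomially many bits to the common denominator of the probabilities. ∎

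### A.4 Proof of Theorem 2

Take $H=R$. Consider the configurations that are symmetric on $R$, obey the global budget, and admit a pairing of all stubs. The minimum of $\sum_ig_i$ over them is at least OPT by Lemma 1. It is at most OPT, because an optimal attack with $\gamma_{ij}=\ell_j$ is such a configuration and has $\sum_ig_i=F$.

A cell is now an ordered pair of slopes. Call $Q\cup\bar Q$ a *class*. Classes can be paired independently, since two owners $i,i'$ can be joined only in the class given by $\{\ell_i,\ell_{i'}\}$. A class is *balanced* if $n_Q=n_{\bar Q}$ when $Q\ne\bar Q$, or if $n_Q$ is even when $Q=\bar Q$. Balance is necessary for a complete pairing.

Balance is also sufficient if the class has more than $6b$ stubs. Take a maximum pairing of the class, and suppose distinct stubs $s\in Q$ and $s'\in\bar Q$ are unpaired. As in A.3, at most $2b$ stubs are unpaired, so there are more than $2b$ pairs. Hence some pair $\{r,r'\}$, with $r\in Q$ and $r'\in\bar Q$, contains no stub blocked by $s$ or $s'$. Replace it by $\{s,r'\}$ and $\{r,s'\}$. The two new owner pairs are distinct, since the owner of $r'$ owns neither $r$ nor $s'$. This gives a larger pairing, a contradiction.

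For each class, either declare it large or list its at most $3b$ inserted edges with the slopes at their ends. There are $n^{O(1)}$ choices. A choice prescribes how many stubs each node has in each cell of a small class, which is a restriction on that node's state. For a large class, we require only balance and more than $6b$ stubs. For each choice, minimize $\sum_ig_i$ by dynamic programming over $\mathcal T$, enforcing symmetry on $R$ and keeping the $O(1)$ counters $n_Q$ and $\sum_i|S_i|$. The least value found is OPT. ∎

### A.5 A construction for the lower bounds

**The network.** Give each node features $(x,\pi)\in\mathbb R^p\times\mathbb R$. Set $h=(x,\ c_0+\mathbf 1^\top x-\pi)$ and $u=(2,\dots,2,-1)$, where $c_0$ makes the last coordinate of every $h$ positive. If $(\bar x,\bar\pi)$ is the neighborhood mean, then $f_i=\|\bar x\|_1+\bar\pi-c_0$. For $p=0$ this also holds with linear activation. We drop the constant $c_0$. All features below are bounded in terms of $p$, so the normalization of Section 2 changes gaps by a constant factor.

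Nodes are either *mobile* or *pendant*. Each mobile node has its own pendant leaf, with budget zero. No symmetric attack touches a pendant, so we consider only flips between mobile nodes. By choosing the pendant's features, we can prescribe the feature sum $(s_i,\theta_i)$ over $N[i]$. If $S_i$ changes this sum by $(x',\pi')$, then
$$f_i(S_i)=\big(\theta_i+\pi'+\|s_i+x'\|_1\big)/a_i. \tag{9}$$

**Reduced costs.** We will specify payments between the two ends of a flip. The *reduced cost* $r_i(S_i)$ is $f_i(S_i)$, plus the payments made for the flips in $S_i$, minus those received, minus a constant depending on $i$. Payments cancel in a symmetric attack, so $F=F_0+\sum_ir_i$ for a computable constant $F_0$. The same identity holds in expectation for a random directed attack with symmetric mean.

**The graph.** Let $J$ be a bipartite *skeleton* graph with sides $V_+,V_-$ and degrees between 1 and 4. Give each of its edges a *label* $(x,y)$ with $x,y\in\{1/B,2/B,\dots,1\}^p$. The mobile nodes are as follows.

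- Each vertex of $J$ is a *hub*, with zero features.
- Each edge of $J$ is subdivided by a *link*, with zero features.
- Each edge has a *positive port*, adjacent to its hub in $V_+$, with features $(x,40)$ and $s_i=-y$.
- Each edge has a *negative port*, adjacent to its hub in $V_-$, with features $(y,0)$ and $s_i=-x$. It has a second pendant.

The two ports of an edge are *twins*. Links and ports have budget 1. A hub with $k\le8$ mobile neighbors has budget $k$. If $J$ is a forest, so is $G$. We take $m\ge3|E(J)|$.

When an edge is deleted, its hub pays a large constant $\lambda$ to the other end. When an inserted edge has exactly one end that is a positive port, that port pays 9 to the other end. In the next three paragraphs, $O(1)$ is independent of $\lambda$.

*Hubs.* Take $s_i=0$. Choose $\theta_i=-2(k+2)\lambda+O(1)$ so that doing nothing and deleting all $k$ edges tie exactly, at reduced cost zero. With $t$ deletions and $j$ insertions,
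$$r_i=\lambda\Big(t+2-\frac{2(k+2)}{k+2-t+j}\Big)+O(1).$$
The bracket equals $t(k-t)/(k+2-t)$ for $j=0$ and increases strictly with $j$. So every other choice costs $\Omega(\lambda)$.

*Links.* Take $s_i=0$ and $\theta_i=0$. Either deletion has reduced cost zero, and every other choice costs $\lambda+O(1)$.

*Ports.* Let $a=|N[i]|$, which is 3 for a positive port and 4 for a negative port. Choose $\theta_i=\lambda(a^2-1)/2+O(1)$ so that deleting the hub edge and joining the twin tie exactly, at reduced cost zero. Doing nothing then costs $\Omega(\lambda)$. By (9), the reduced cost of joining a node whose $x$-feature is $z$ is:

| Port | Partner is a positive port | Other partner |
|---|---|---|
| positive | $1+\Vert z-y\Vert_1/4$ | $\Vert z-y\Vert_1/4$ |
| negative | $\Vert z-x\Vert_1/5$ | $1+\Vert z-x\Vert_1/5$ |

Fix $\lambda$, depending only on $p$, so that all the choices of cost $\Omega(\lambda)$ cost at least 1. Then every reduced cost is nonnegative.

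**The relaxation attains $F_0$.** In one directed attack, the hubs in $V_+$ delete all their mobile edges, their neighbors reciprocate, and each negative port selects its twin. In a second attack the signs are exchanged. All reduced costs in both attacks vanish.

Their mean is also the mean of two symmetric attacks. The first deletes all hub–port edges and all edges from links to $V_+$. The second deletes all edges from links to $V_-$ and joins all twins. Hence $\mathrm{ENV}\le F_0$.

**Symmetric attacks.** Fix a symmetric attack and let $\xi=F-F_0$. The *spin* $\tau(v)\in\{\pm1\}$ of a hub is the sign of its side if it deletes nothing, and the opposite sign otherwise. For each label $z$, let $I_z$ be the sum, over the edges with that label, of the spin of the end in $V_+$.

**Lemma 3.** *At most $4\xi$ edges of $J$ join hubs of different spins, and $\sum_z|I_z|\le30B\xi$.*

*Proof.* Call a node *bad* if $r_i\ge1$. Call an edge of $J$ bad if its link, one of its hubs, or one of its ports is bad, and *good* otherwise. There are at most $\xi$ bad nodes and $4\xi$ bad edges.

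On a good edge the link deletes exactly one of its edges. So one hub deletes all its mobile edges and the other deletes none, and their spins agree. The port at the first hub deletes. The port at the second hub, which we call *free*, inserts an edge. Its sign is the common spin, and its partner is not a port of the same sign.

Two free ports that have the same label and are joined to each other cancel in $I_z$. Every other free port has a partner of one of three kinds.

- The partner is a hub or a link, which is then bad. This accounts for at most $8\xi$ free ports.
- The partner is a port of a bad edge. This accounts for at most $8\xi$ free ports.
- The partner is a free port of opposite sign with another label. Such a pair costs at least $1/(5B)$, so this accounts for at most $10B\xi$ free ports.

Bad edges contribute at most $4\xi$ more. The total is at most $(20+10B)\xi\le30B\xi$. ∎

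### A.6 Proofs of Theorem 3(a), Theorem 3(b), and Theorem 4

**Encoding equations.** Let $p\ge1$. Consider $k\le B^{2p}$ equations, each stating that a sum of at most six distinct $\pm1$ variables is zero. Suppose every variable occurs in at least one and at most six equations. Give the equations distinct labels. For each variable, let $J$ contain a path with $B$ edges of each label in whose equation the variable occurs. Put the first vertex of the path in $V_-$. Then $|E(J)|\le6kB$. A variable can be *pinned* to $-1$ by giving its first hub budget zero.

Given a symmetric attack, assign to each variable the spin of its first hub. By Lemma 3, at most $4\xi$ paths have nonconstant spin, and these affect at most $24\xi$ equations. Every other violated equation has $|I_z|\ge B$. Therefore
$$\#\text{violated equations}\le54\,\xi. \tag{10}$$
Conversely, given a solution, make the deletions that give each path the constant spin of its variable. Each label then has equally many free ports of both signs. Matching them gives an admissible attack with $\xi=0$.

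**Theorem 3(a) for $p\ge1$.** Let $B=\lfloor(m/3)^{1/(2p+1)}\rfloor$. Take $B^{2p}$ equations, each consisting of one unpinned variable of its own. Then $|E(J)|=B^{2p+1}\le m/3$. Every equation is violated, so (10) gives $\mathrm{OPT}-\mathrm{ENV}\ge B^{2p}/54$.

**Theorem 4.** Feige [20] proved the following for some $\varepsilon>0$. Given a CNF formula with three distinct variables per clause and five occurrences per variable, it is NP-hard to distinguish the case that it is satisfiable from the case that every assignment violates at least an $\varepsilon$ fraction of the clauses.

Introduce a $\pm1$ variable for each literal, with the equation $v+\bar v=0$. For a clause with literals $v_1,v_2,v_3$, add the equation
$$v_1+v_2+v_3+w_1+w_2+w_3=0,$$
where the $w_j$ are new and $w_3$ is pinned. It can be satisfied exactly when some $v_j$ is $+1$. A violated equation accounts for at most five violated clauses. So the $k$ equations are either solvable, or every assignment violates $\Omega(k)$ of them.

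Take $B=\lceil k^{1/(2p)}\rceil$ and $m=18kB$, so that $k=\Theta(m^{2p/(2p+1)})$. In the first case $\mathrm{OPT}=F_0$. In the second, $\mathrm{OPT}\ge F_0+\Omega(k)$ by (10). Finally, in the actual network an isolated node of budget zero can contribute any value in a fixed interval around zero, since $u$ has entries of both signs. Adding $O(m)$ such nodes shifts $F_0$ to zero.

**Theorem 3(a) for $p=0$.** We use the familiar fact that ternary trees have no small bisection. Let $J$ be the complete ternary tree of the largest depth $q$ with $3|E(J)|\le m$. There is one label, and $B=1$.

Let $c\le4\xi$ edges join different spins, and put $\Sigma=\sum_v\tau(v)$. Counting each edge by its lower end instead of its end in $V_+$ changes $I_z$ by at most $2c$. So Lemma 3 gives $|\Sigma|\le38\xi+1$. The subtree below any edge has $(3^j-1)/2$ vertices for some $j$, and hence
$$\Sigma=\tau(\text{root})\sum_{j=0}^q3^j+\sum_{e\text{ joining different spins}}\pm(3^{j_e}-1).$$
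Thus $\sum_{j\le q}3^j$ is a sum of at most $2c+|\Sigma|\le46\xi+1$ signed powers of 3. It has $q+1$ nonzero digits in balanced ternary. Adding $\pm3^j$ raises the number of nonzero digits by at most one, since carries pass only through nonzero digits. Hence $\xi\ge q/46=\Omega(\log m)$.

**Theorem 3(b).** Use only hubs, links and their pendants, and let $J$ consist of $\min(\beta_0,\lfloor m/5\rfloor)$ disjoint triangles. The reduced costs are as before. If a triangle had no bad node, exactly one hub of each of its three edges would delete, which is impossible. So $\mathrm{OPT}-F_0$ is at least the number of triangles.

In one directed attack, every hub deletes both mobile edges and every link deletes its clockwise edge. In another, the hubs do nothing and every link deletes its counterclockwise edge. All reduced costs vanish. The mean equals that of the two symmetric attacks which delete all clockwise edges or all counterclockwise edges. Hence $\mathrm{ENV}\le F_0$. ∎

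### A.7 Proof of Theorem 3(c)

We keep the network, pendants and reduced costs of A.5. Let $p\ge1$ and $B=\lfloor(m/3)^{1/(2p)}\rfloor$. Behrend [21] constructed a subset of $\{1,\dots,B\}$ of size $Be^{-O(\sqrt{\log B})}$ in which $y'+y''=2y$ forces $y'=y''=y$. Scaling it and taking its $p$-th Cartesian power gives a set $Y\subseteq\{1/B,\dots,1\}^p$ with the same property.

Let $L$ be a large constant. For each $x\in L\mathbf 1+\{1/B,\dots,1\}^p$ and each $y\in Y$, form a *gadget* of four mobile nodes, adjacent only to their pendants. On an inserted edge between a left and a right node, the right node pays $\lambda=p+3$ to the left node.

| Node | Side | Features | Budget | $s_i$ | $\theta_i$ |
|---|---|---|---|---|---|
| $v_1$ | left | $(x,0)$ | 2 | $-2y$ | $-8\lambda-4\Vert y\Vert_1$ |
| $v_2$ | left | $(x,0)$ | 1 | $-y$ | $L$ |
| $v_3,v_4$ | right | $(y,0)$ | 1 | $-x$ | $L$ |

By (9), the reduced costs can be normalized as follows.

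- Node $v_1$ has cost 0 with no partner, and cost $\|y'+y''-2y\|_1/4$ with two right partners of features $y',y''$. With only one partner, on the right, its cost is at least $(\lambda-p)/3=1$.
- Node $v_2$ has cost $\|y'-y\|_1/3$ with a right partner of feature $y'$.
- A right node has cost $\|x'-x\|_1/3$ with a left partner of feature $x'$.
- Every other choice costs $\Omega(L)-O(\lambda)$, which is at least 1 for large $L$.

In particular, every nonzero reduced cost is at least $1/(4B)$.

Consider the directed attacks given in each gadget by
$$(S_{v_1},S_{v_2},S_{v_3},S_{v_4})=(\{v_3,v_4\},\{v_3\},\{v_1\},\{v_1\})\quad\text{and}\quad(\emptyset,\{v_4\},\{v_2\},\{v_2\}).$$
Their reduced costs vanish, and their mean is the mean of the two perfect matchings between left and right. There are at most $m/3$ gadgets, so all these attacks obey the global budget. Hence $\mathrm{ENV}\le F_0$.

Now take a symmetric attack. Suppose that the nodes of some gadget and all their partners have reduced cost zero. Every inserted edge at the gadget then joins a left node to a right node. The left end forces their gadgets to have the same $y$, by the choice of $Y$. The right end forces them to have the same $x$. So the edge lies inside the gadget. But the right nodes have two inserted edges in total, while the left nodes have one or three, a contradiction.

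Each gadget can therefore be charged to a node of nonzero cost, either its own or a partner. Each node is charged at most three times. Consequently
$$\mathrm{OPT}-\mathrm{ENV}\ge\frac{B^p|Y|}{12B}=m^{1-1/(2p)}e^{-O(\sqrt{\log m})}.$$

For $p=0$, use one gadget with zero mobile features, with $\theta=-1$ at $v_1$ and $\theta=1$ at the other three nodes. Ignore the constant contribution of the pendants. The two directed attacks above have mean value $1-\tfrac12(\tfrac14+\tfrac12)=\tfrac58$. In a symmetric attack, if one of $v_2,v_3,v_4$ has no partner, the value is at least $\tfrac12+\tfrac23-\tfrac12=\tfrac23$. Otherwise parity gives $v_1$ exactly one partner, and the value is $1-\tfrac13=\tfrac23$. The gap is at least $1/24$. ∎
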